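# A Short Proof of the Karapetyan–Gutin Theorems on Workflow Satisfiability using Greedy Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the workflow satisfiability problem (WSP), $k$ steps have to be distributed among $n$ users in accordance with authorisations and constraints. Karapetyan and Gutin (2021) proved two theorems on the WSP with constraints that may depend on the identities of users. The first gives running time $O^*(m^\ell 2^{k\log k})$ when $\ell$ constraints have branching factor at most $m$ and the others have branching factor 1. The second gives fixed-parameter tractability for constraints of branching factor 1 combined with $g(k)$ constraints on boundedly many named users, where $g$ is computable, and a constant number of constraints on boundedly many steps. In both, the authorisation families witnessing the branching factors must be available to the algorithm.

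We derive both theorems from one short argument: guess the relative order of the users in a valid plan, then choose the users greedily. The proof needs neither bipartite matching nor estimates of the branching factors of small constraints. It also shows that $g(k)$ in the second theorem may be multiplied by any fixed power of $\log n$.

**Index Terms:** workflow satisfiability, fixed-parameter tractability, branching factor, greedy algorithm.

## 1 Introduction

When an organisation automates a business process, it has to decide who carries out each step. Its access control policy says which users may perform each individual step, and it also forbids certain combinations of users. The *Workflow Satisfiability Problem* (WSP) asks whether the whole process can be staffed without breaking the policy.

**Example:** A contract is drafted ($s_1$), reviewed ($s_2$), signed ($s_3$) and filed ($s_4$). The users are $1,\dots,6$ and the authorisation lists are
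$$A(s_1)=A(s_4)=\{1,2,4,5\},\qquad A(s_2)=\{1,3\},\qquad A(s_3)=\{5,6\}.$$
The first three steps need three different users, and whoever drafts the contract has to file it. Users 5 and 6 are related and must not both take part. The assignment $(4,3,6,4)$ meets all the requirements.

Let us keep the users named by the constraints and replace the others by placeholders, numbered in increasing order of the users they hide. We get $(*_2,*_1,6,*_2)$. Now fill the placeholders in again, avoiding users 5 and 6. The first user authorised for $s_2$ is 1. The first user after 1 who is authorised for $s_1$ and $s_4$ is 2. The result, $(2,1,6,2)$, also meets all the requirements. Our proof consists of checking that this always happens.

### 1.1 The general problem

The study of the WSP goes back to Bertino, Ferrari and Atluri [1] and Crampton [2]. Wang and Li [3] proposed the number $k$ of steps as a parameter and proved that the unrestricted problem is W[1]-hard. Fixed-parameter tractable (FPT) algorithms are therefore sought for restricted kinds of constraints.

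### 1.2 Tractable cases of WSP

Cohen et al. [4] solved the WSP with *user-independent* (UI) constraints in time $O^*(2^{k\log k})$ by dynamic programming over the users. Gutin and Wahlström [5] showed that the base 2 cannot be lowered unless the Strong Exponential Time Hypothesis fails. Karapetyan et al. [6] reached the same upper bound by enumerating partitions of the steps and solving a bipartite matching problem for each.

To go beyond UI constraints, Gutin and Karapetyan [7] introduced the *branching factor* of a constraint. The extended version of their paper [8] contains the two theorems quoted in the abstract, and proves them as follows. The matching algorithm is extended to context-dependent authorisations. Constraints are then absorbed into the authorisations one at a time, which gives [8, Theorem 1]. Two further lemmas construct authorisation families for constraints on few steps and on few users, and absorbing these families gives [8, Theorem 2]. We know of no other approach to these theorems.

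### 1.3 This work

We prove a single statement, Theorem 1, from which both theorems follow by substitution. As in the proofs in [8], constraints can be checked in polynomial time, and the algorithm is given the authorisation families and the named users. Section 3 states these conventions precisely.

Our contributions are as follows:

- A proof of both theorems of [8], with their stated bounds, that consists of one count and a one-line induction (Theorem 1 and Corollaries 1 and 2). It uses no matching algorithm and constructs no new authorisation family.
- A better dependence on the number of constraints that involve boundedly many users. In particular, [8, Theorem 2] remains true when this number grows polylogarithmically with the number of users (Corollary 3).

Several ingredients are borrowed. Patterns are due to [4]. Choosing one authorisation function for each constraint is also the idea behind absorption in [7], [8]. Counting assignments of named users step by step is mentioned, for a single constraint, just before [8, Lemma 2], where it is set aside for another bound. We apply that count once, to all the named users together.

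Our templates resemble the dynamic programming states of Crampton et al. [9], which record for each step either a user or only order information about the user. Enumerating ordered partitions is standard in temporal constraint satisfaction, see e.g. [10]. The greedy step is the folklore method of finding a subsequence by always taking the earliest match.

## 2 Parametrised complexity

We write $N$ for the size of an instance, and $O^*(\cdot)$ hides factors polynomial in $N$. An algorithm with parameter $k$ is *FPT* if it runs in time $O^*(h(k))$ for a computable function $h$; see [11] for background. Logarithms written $\log$ are binary, so $2^{k\log k}=k^k$.

## 3 WSP and its constraints

Let $S$ be a set of $k\ge1$ steps and let $U=\{1,\dots,n\}$ be the set of users, numbered arbitrarily. A *plan* is a map $\pi:S\to U$. A *constraint* is a condition on plans that depends only on their restriction to a given set of steps, its *scope*. The *pattern* $p(f)$ of any map $f$ defined on $S$ is the partition of $S$ into the non-empty preimages of the values of $f$.

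An *authorisation function* is a map $L:S\to 2^U$. A plan $\pi$ *obeys* $L$ if $\pi(s)\in L(s)$ for all $s\in S$. An *authorisation family* $\mathcal A$ specifies a set $\mathcal A_p$ of authorisation functions for every partition $p$ of $S$. It *accepts* $\pi$ if $\pi$ obeys some member of $\mathcal A_{p(\pi)}$.

An instance of the *WSP with context-dependent authorisations* (WSP-CDA) is a tuple $(S,U,\mathcal A,C)$, where $C$ is a set of constraints. A plan is *valid* if $\mathcal A$ accepts it and it satisfies every constraint in $C$. To *solve* the instance is to find a valid plan or report that there is none. The ordinary WSP is the case where $\mathcal A_p=\{A\}$ for all $p$, with one fixed function $A$.

An *authorisation family of a constraint* $c$ is a family $\mathcal A^{(c)}$ that accepts exactly the plans satisfying $c$. If some such family has $|\mathcal A^{(c)}_p|\le m$ for all $p$, then $c$ is *$m$-branching*. The least such $m\ge1$ is the *branching factor* of $c$. (The definition in [8] is phrased in terms of equivalent instances. Applying it to the instance that authorises every plan and has $c$ as its only constraint gives our formulation.)

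A constraint *involves only the users in* $X\subseteq U$ if whether $\pi$ satisfies it is determined by $p(\pi)$ and the sets $\pi^{-1}(u)$, $u\in X$. This property survives enlarging $X$. The proof of [8, Lemma 2] takes the phrase to mean that the sets $\pi^{-1}(u)$ alone determine satisfaction, so our definition covers all the constraints considered there. The UI constraints are those for which $X=\emptyset$ will do.

We use the following computational conventions.

- We have $k,n,|C|\le N$. Testing a plan against a constraint, and listing $\mathcal A_p$ for a given $p$, take time $N^{O(1)}$. Hence validity can be tested in polynomial time.
- A constraint said to involve only certain users comes with the list of those users.
- A constraint $c$ is *given in $m$-branching form* if it comes with an authorisation family such that each $\mathcal A^{(c)}_p$ has at most $m$ members and can be listed, given $p$, in time $mN^{O(1)}$. An explicit table is one such form.

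**Remark 1.** Access to $\mathcal A^{(c)}$ is implicit in [8], whose algorithm computes with this family when it absorbs $c$. The ability to test plans is no substitute for it. Indeed, a constraint satisfied by at most one plan is 1-branching, but a deterministic procedure that can only test plans needs $n^k$ tests in the worst case to decide whether such a constraint is satisfiable.

## 4 Handling non-UI constraints greedily

### 4.1 Templates

Fix a set $X$ of $x$ users and a set $T$ of $\tau$ steps. Let $*_1,\dots,*_{k-\tau}$ be new symbols, called *placeholders*. A *template* is a map $f:S\to U\cup\{*_1,\dots,*_{k-\tau}\}$ such that

- $f(T)\subseteq U$;
- every user in $f(S)$ belongs to $X\cup f(T)$;
- the placeholders in $f(S)$ are exactly $*_1,\dots,*_q$ for some $q\ge 0$.

Let $C_1$ be a set of constraints given in branching form. A *selection* $\mathcal L$ for a pattern $p$ consists of one function from $\mathcal A_p$ and one function from $\mathcal A^{(c)}_p$ for each $c\in C_1$. Given a template $f$ and a selection $\mathcal L$, a user $u$ *fits* $*_i$ if
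$$u\notin X\cup f(T)\quad\text{and}\quad u\in L(s)\ \text{ for all } L\in\mathcal L \text{ and } s\in f^{-1}(*_i).$$

> **Algorithm 1: Greedy Template Algorithm**
>
> **input:** instance $(S,U,\mathcal A,C)$ and sets $C_1$, $X$, $T$
>
> **output:** a valid plan or UNSAT
>
> 1. For every template $f$, with placeholders $*_1,\dots,*_q$, and every selection $\mathcal L$ for $p(f)$:
>    - (a) Set $v_0=0$. For $i=1,\dots,q$, let $v_i$ be the least user greater than $v_{i-1}$ that fits $*_i$. If there is none, go on to the next pair $(f,\mathcal L)$.
>    - (b) Replace each $*_i$ in $f$ by $v_i$. If the resulting plan is valid, return it.
> 2. Return UNSAT.

**Theorem 1.** *Let $W=(S,U,\mathcal A,C)$ be a WSP-CDA instance, given together with a set $X$ of $x$ users, a set $T$ of $\tau$ steps and a decomposition $C=C_1\cup C_2\cup C_3$ such that*

- *each $c\in C_1$ is given in $m_c$-branching form;*
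- *each constraint in $C_2$ involves only the users in $X$;*
- *each constraint in $C_3$ has its scope inside $T$.*

*Then Algorithm 1 solves $W$ in time*
$$O^*\big(M\,n^{\tau}\,(k+x)^{k-\tau}\big),\qquad\text{where } M=\prod_{c\in C_1}m_c .$$

*Proof.* There are $n^\tau$ choices for the restriction of a template $f$ to $T$. Each of the other $k-\tau$ steps is then mapped into $X\cup f(T)$ or to a placeholder, which leaves at most $x+\tau+(k-\tau)=k+x$ options. For each template there are $O^*(M)$ selections, and they can be listed in time $O^*(M)$. Steps (a) and (b) take polynomial time. This gives the time bound.

The algorithm returns only valid plans. It remains to show that it returns a plan whenever $W$ has a valid plan $\pi$.

Put $Y=X\cup\pi(T)$, and let $u_1<\dots<u_q$ be the users in $\pi(S)\setminus Y$. They perform no step of $T$, so $q\le k-\tau$. Replacing each $u_i$ in $\pi$ by $*_i$ gives a template $f$ with $p(f)=p(\pi)$ and $X\cup f(T)=Y$. Since $\pi$ is valid, there is a selection $\mathcal L$ for this pattern all of whose functions $\pi$ obeys. In particular, $u_i$ fits $*_i$ for every $i$.

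Consider the iteration for $(f,\mathcal L)$ and set $u_0=0=v_0$. If $v_{i-1}\le u_{i-1}$, then $u_i>v_{i-1}$ is a candidate for $v_i$, so $v_i$ exists and $v_i\le u_i$. By induction, step (a) succeeds.

The plan $\pi'$ built in step (b) is thus obtained from $\pi$ by replacing the distinct users $u_1,\dots,u_q$ outside $Y$ with the distinct users $v_1,\dots,v_q$ outside $Y$. Hence
$$p(\pi')=p(\pi)\qquad\text{and}\qquad \pi'^{-1}(u)=\pi^{-1}(u)\ \text{ for all } u\in Y .$$
As $X\subseteq Y$, the plan $\pi'$ satisfies $C_2$. As $\pi(T)\subseteq Y$, it agrees with $\pi$ on $T$ and so satisfies $C_3$. Finally, $\pi'$ obeys every function in $\mathcal L$, because $\pi$ does and each $v_i$ fits $*_i$. Since $\mathcal L$ is a selection for $p(\pi')$, it follows that $\mathcal A$ accepts $\pi'$ and that $\pi'$ satisfies $C_1$. So $\pi'$ is valid. ∎

### 4.2 Constraints of small branching factor

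**Corollary 1** ([8, Theorem 1]). *Let $W$ be a WSP-CDA instance in which $\ell$ constraints are given in $m$-branching form and every other constraint is either given in 1-branching form or UI. Then $W$ can be solved in time $O^*(m^\ell 2^{k\log k})$.*

*Proof.* Apply Theorem 1 with $X=T=\emptyset$. Put the constraints given in branching form into $C_1$ and the rest into $C_2$. Then $M=m^\ell$ and $n^\tau(k+x)^{k-\tau}=k^k=2^{k\log k}$. ∎

### 4.3 Constraints on few users or few steps

**Corollary 2** ([8, Theorem 2], with an explicit bound). *Let $t$ be a constant and let $W$ be a WSP or WSP-CDA instance with $C=C_1\cup C_2\cup C_3$. Suppose that each constraint in $C_1$ is given in 1-branching form or is UI, each constraint in $C_2$ involves at most $t$ users, and each constraint in $C_3$ has a scope of size at most $t$. Then $W$ can be solved in time*
$$O^*\big(n^{t|C_3|}\,(k+t|C_2|)^k\big).\tag{1}$$
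*This is FPT time if $|C_3|$ is bounded by a constant and $|C_2|\le g(k)$ for a computable function $g$.*

*Proof.* Let $X$ consist of all the users involved in $C_2$, and let $T$ be the union of the scopes in $C_3$. Then $x\le t|C_2|$ and $\tau\le t|C_3|$. Move the constraints of $C_1$ that are not given in branching form to $C_2$; they are UI, so $X$ need not change. Now apply Theorem 1 with $M=1$. ∎

For comparison, multiplying the bounds of [8, Lemmas 1 and 2] over all the constraints gives $(k+1)^{t|C_2|}k^k$ in place of the factor $(k+t|C_2|)^k$ in (1). For fixed $k$, the former is exponential in $|C_2|$ and the latter is polynomial. This yields the following extension.

**Corollary 3.** *Let $W$ and $t$ be as in Corollary 2, let $|C_3|$ be bounded by a constant, and let $a$ be a fixed positive integer.*

*(a) If $|C_2|\le k^a$, then $W$ can be solved in time $O^*(2^{O(k\log k)})$.*

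*(b) If $|C_2|\le g(k)(1+\ln n)^a$ for a computable function $g$, then $W$ can be solved in FPT time.*

*Proof.* Claim (a) is immediate from (1). For (b), put $y=1+\ln n\ge1$. The exponential series gives $y^{ak}\le (ak)!\,e^y=(ak)!\,en$. Therefore
$$(k+t|C_2|)^k\le (k+t\,g(k))^k\,y^{ak}\le (k+t\,g(k))^k\,(ak)!\,en ,$$
and (1) is an FPT bound. ∎

## 5 Conclusions

The bound $2^{k\log k}=k^k$ is large enough to pay for an ordering of the blocks of a pattern, as well as for the pattern itself. Once the blocks are ordered, distinct users can be found for them in a single pass. Named users and steps in small scopes are written directly into the template, so one enumeration proves both theorems of [8].

Our aim was a simple proof, and we do not propose Algorithm 1 as a practical solver. When $X=T=\emptyset$, it visits a pattern with $q$ blocks up to $q!$ times, whereas the matching-based algorithms of [6], [8] visit it once. Both methods meet the bound stated in [8, Theorem 1], but the finer estimate for those algorithms in terms of the $k$th Bell number does not apply to ours.
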